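\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathfrak p}

\title{Fibers of contingency tables given conditionals via division with
remainder: marginals, counts and Markov bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contingency tables that agree with a set of released statistics form a
fiber. Slavkovi\'c, Zhu and Petrovi\'c showed that the fiber for a sample size
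and an array of conditional frequencies splits into marginal fibers, indexed by
the solutions of one linear Diophantine equation.

We prove their theorem from a single division with remainder. The earlier
proof is also short, but it relies on two divisibility theorems, each a special
case of the result being proved; ours assumes neither. Working with remainders
has two further uses: (1) it removes the lattice basis and the determinants
from the approximate count of the fiber, and gives an error term, and (2) it
extends the decomposition to all fibers of the design matrix, which yields
minimal Markov bases.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \citet{SZP}, the space of contingency tables with prescribed conditional
frequencies is described through spaces of tables with prescribed marginals.
The motivation is disclosure limitation. An agency that publishes rates and a
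sample size needs to know which tables of counts remain possible, since a short
list of candidates may expose a sensitive cell. For cell bounds in this setting
see \citet{SF} and \citet{SSZ}, and for sampling from a fiber see \citet{DS}.
The underlying question can be put as follows.

\begin{problem}[after Problem 5.7 in \citealp{Dobra}]\label{prob}
How is the fiber of a conditional array related to the fiber of the
corresponding margin, and how can Markov moves for the first be built from
moves for the second?
\end{problem}

We use the notation of \citet{SZP}, and cite their results by the numbering of
the arXiv version. Divide the variables of a multi-way table into three groups
$A$, $B$ and $C$, having $I$, $J$ and $K$ joint levels, with $K=1$ if $C$ is
empty. A \emph{table} is then an array $\mathbf s=(s_{ijk})$ of nonnegative
integers. A subscript $+$ denotes summation, so the $[AB]$ margin is the array
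$(s_{ij+})$. We are given a positive integer $N$ and rational numbers
$c_{ij}\ge0$ such that each column $\mathbf c_j=(c_{1j},\dots,c_{Ij})$ sums
to~$1$. Call a table \emph{consistent} if
\begin{equation}\label{eq:consistent}
  s_{+++}=N \qquad\text{and}\qquad s_{ij+}-c_{ij}\,s_{+j+}=0
  \quad\text{for all } i,j.
\end{equation}
The fiber $\F_{A|B}$ consists of the consistent tables in which every
$s_{+j+}$ is positive. The tables with $[AB]$ margin $\p$ form the fiber
$\F_{AB}(\p)$.

The main result of \citet{SZP}, their Theorem 2.1 with Corollaries 2.2 and 2.3,
lists the margins that occur in $\F_{A|B}$. The closest other work we know is
that of \citet{WS}, who recast cell bounding given exact conditionals as a
knapsack problem. Our contribution is a proof of the decomposition that uses
division with remainder and nothing else. We state the theorem and compare the
two proofs in Section~\ref{subsec:decomp}; the whole of our proof is
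Appendix~\ref{app:main}. Two applications follow, neither of which is needed
for the theorem: (1) in Section~\ref{subsec:size} we give a short derivation of
the approximate size of the fiber, and (2) in Section~\ref{sec:markov} we treat
the second half of Problem~\ref{prob}. Section~\ref{sec:examples} contains
examples and Section~\ref{sec:concl} concludes.

\section{The Space of Tables Given Conditionals}\label{sec:space}

A consistent table with $t$ observations at level $j$ of $B$ has $t\mathbf c_j$
as the $j$th column of its $[AB]$ margin. Describing the fiber therefore means
deciding which multiples of a rational vector are integral.

\subsection{Decomposition by marginals}\label{subsec:decomp}

\begin{theorem}[\citealp{SZP}]\label{thm:main}
Write $c_{ij}=g_{ij}/h_{ij}$ with relatively prime integers $g_{ij}\ge0$ and
$h_{ij}\ge1$, and put $m_j=\operatorname{lcm}(h_{1j},\dots,h_{Ij})$. The map
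$\mathbf x\mapsto\p(\mathbf x)=(m_jx_jc_{ij})_{i,j}$ is a bijection from the
nonnegative integer solutions of
\begin{equation}\label{eq:dioph}
  m_1x_1+\dots+m_Jx_J=N
\end{equation}
onto the $[AB]$ margins of consistent tables. The $B$ margin belonging to
$\mathbf x$ is $s_{+j+}=m_jx_j$, so the positive solutions correspond to the
margins of tables in $\F_{A|B}$.
\end{theorem}

\begin{remark}\label{rem:sign}
In particular, a consistent table exists if and only if \eqref{eq:dioph} has a
nonnegative integer solution, and $\F_{A|B}$ is nonempty if and only if it has
a positive one. The existence clause in \citet{SZP} is worded with nonnegative
solutions, and so has to be read as allowing empty levels of $B$; see
Section~\ref{subsec:ex1}.
\end{remark}

The proof is in Appendix~\ref{app:main}. Let $S$ be the set of positive integer
solutions of \eqref{eq:dioph}. Whether a table belongs to $\F_{A|B}$ depends
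only on its $[AB]$ margin, so sorting tables by that margin gives both
corollaries.

\begin{corollary}[Decomposition]\label{cor:decomp}
The fiber $\F_{A|B}$ is the disjoint union of the nonempty fibers
$\F_{AB}(\p(\mathbf x))$, $\mathbf x\in S$.
\end{corollary}

\begin{corollary}[Equality of fibers]\label{cor:equal}
The fiber $\F_{A|B}$ equals a single marginal fiber $\F_{AB}(\p)$ if and only
if $|S|=1$.
\end{corollary}

The proof in \citet[Appendix A.1]{SZP} is the simplest one known to us. It
rests on two facts that are used there without proof:
\begin{itemize}
\item[(a)] if $h$ divides $gt$ and is relatively prime to $g$, then $h$ divides
$t$;
\item[(b)] every common multiple is divisible by the least common multiple.
\end{itemize}
These carry all the arithmetic of the theorem, and both are contained in its
case $J=1$. Indeed, for the column $(g/h,\,1-g/h)$ a consistent table exists
exactly when $h\mid gN$, which gives (a). For the column
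$(1/h,\,1/h',\,1-1/h-1/h')$, with $h,h'\ge2$, one exists exactly when $N$ is a
common multiple of $h$ and $h'$, which gives (b).

We replace (a) and (b) by one statement with a two-line proof: the integers
that clear the denominators of a rational vector are the multiples of the least
positive one. B\'ezout's identity, the Euclidean algorithm and prime
factorization, the usual routes to (a), do not appear. The saving for
Theorem~\ref{thm:main} is thus in what the proof depends on; a reader who takes
(a) and (b) for granted will find the two arguments similar in length.

The arithmetic idea is classical, and we claim only its use here. It is the
standard argument about the order of a group element, in this case an element
of $(\mathbb Q/\Z)^I$. For a single fraction it gives Proposition VII.20 of
Euclid's \emph{Elements}, and our use of relative primality is that of
Proposition VII.21; see \citet{Heath}.

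\subsection{Number of tables: exact and approximate}\label{subsec:size}

Put $a_{ij}=m_jc_{ij}$, a nonnegative integer. A table with margin
$\p(\mathbf x)$ is obtained by splitting each $a_{ij}x_j$ into $K$ ordered
nonnegative parts. Corollary~\ref{cor:decomp} therefore gives the exact count
of \citet[Corollary 2.6]{SZP},
\begin{equation}\label{eq:exact}
  |\F_{A|B}|=\sum_{\mathbf x\in S}w(\mathbf x),\qquad
  w(\mathbf x)=\prod_{i,j}\binom{a_{ij}x_j+K-1}{K-1}.
\end{equation}
Note that $w$ is a polynomial with nonnegative coefficients.

Their approximations to $|S|$ and $|\F_{A|B}|$ (Proposition 2.7 and
Corollary~2.8) are derived from an explicit basis of the solution lattice and
two determinant evaluations. It is enough to count remainders modulo $m_J$. Let
$J\ge2$ and $\gamma=\gcd(m_1,\dots,m_J)$, and let
\[
  \Delta_N=\Bigl\{(x_1,\dots,x_{J-1})\in\mathbb R_{\ge0}^{J-1}:
  \textstyle\sum_{j<J}m_jx_j\le N\Bigr\}.
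\]
We regard $x_J$ as the function of $x_1,\dots,x_{J-1}$ defined by
\eqref{eq:dioph}. If $\gamma\nmid N$, then $S$ is empty.

\begin{proposition}[Approximate counts]\label{prop:count}
Fix $m_1,\dots,m_J$ and a nonzero polynomial $f(x_1,\dots,x_J)$ with
nonnegative coefficients. As $N\to\infty$ through multiples of $\gamma$,
\[
  \sum_{\mathbf x\in S}f(\mathbf x)
  =\bigl(1+O(1/N)\bigr)\,\frac{\gamma}{m_J}
   \int_{\Delta_N}f\,dx_1\cdots dx_{J-1}.
\]
The choice $f=w$ approximates $|\F_{A|B}|$, and $f=1$ gives
\[
  |S|=\bigl(1+O(1/N)\bigr)\,\frac{\gamma N^{J-1}}{(J-1)!\,m_1\cdots m_J}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:count}, is the usual comparison of a lattice
sum with an integral. It establishes the relative error $O(1/N)$ stated in
\citet[Section 4.2.1]{SZP}. The case $f=1$ is Schur's asymptotic formula (see
\citealp{Klazar}), and a similar count of residues appears in
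\citet[Remark 1.11]{CN}.

\section{Implications for Markov bases}\label{sec:markov}

Let $M$ be the matrix of the linear forms on the left-hand sides of
\eqref{eq:consistent}, and let $\mathbf m=(m_1,\dots,m_J)$. A \emph{fiber} of a
matrix is the set of nonnegative integer vectors with a given image. Following
\citet{DS}, a \emph{Markov basis} is a finite set of integer vectors in the
kernel, called moves, such that any two points of any fiber are joined by a
path in that fiber whose steps add or subtract a move. It is \emph{minimal} if
no proper subset is a Markov basis.

This definition involves all fibers of $M$, including those whose tables are
not consistent, so Corollary~\ref{cor:decomp} does not cover it. Division with
remainder does, if we divide whole columns. Let
$\mathbf a_j=m_j\mathbf c_j$, and write the $j$th column of the $[AB]$ margin
of an arbitrary table as
\[
  \mathbf p_j=y_j\mathbf a_j+\boldsymbol\rho_j,
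\]
where $y_j$ is the largest integer for which $\boldsymbol\rho_j\ge0$. We call
$\mathbf y\in\Z_{\ge0}^J$ the \emph{quotient} and
$(\boldsymbol\rho_1,\dots,\boldsymbol\rho_J)$ the \emph{remainder} of the
table. Consistent tables have remainder zero.

\begin{proposition}[All fibers of $M$]\label{prop:fibers}
Two tables lie in the same fiber of $M$ if and only if they have the same
remainder and their quotients satisfy
$\mathbf m\cdot\mathbf y=\mathbf m\cdot\mathbf y'$.
\end{proposition}

See Appendix~\ref{app:fibers} for the proof. \citet[Section 3.2]{SZP} separate
the moves that fix the margin from those that change it, and propose to obtain
the latter from $\mathbf m$. We can now justify this for every fiber. Let
$\mathbf e_{ijk}$ be the table with a single observation, in cell $(i,j,k)$.

\begin{corollary}\label{cor:markov}
If $\mathcal V$ is a Markov basis of $\mathbf m$, then the
$IJ(K-1)+|\mathcal V|$ moves
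\[
  \mathbf e_{ijk}-\mathbf e_{ij1}\quad(k\ge2),\qquad\qquad
  \hat{\mathbf v}=\sum_{i,j}a_{ij}v_j\,\mathbf e_{ij1}\quad
  (\mathbf v\in\mathcal V)
\]
form a Markov basis of $M$. It is minimal if $\mathcal V$ is minimal.
\end{corollary}

\begin{proof}
All these vectors lie in the kernel of $M$. Moves of the first kind carry any
table to the table with the same margin supported on the layer $k=1$. By
Proposition~\ref{prop:fibers}, the quotient maps the tables of this form in a
fiber of $M$ bijectively onto a fiber of $\mathbf m$. Adding $\hat{\mathbf v}$
to a table adds $\mathbf v$ to its quotient, so the fiber of $M$ is connected.

If $\mathbf e_{ijk}-\mathbf e_{ij1}$ is omitted, no move changes the cell
$(i,j,k)$, and $\mathbf e_{ijk}$ cannot reach $\mathbf e_{ij1}$. If some
$\hat{\mathbf v}$ could be omitted, then taking quotients along paths between
tables of remainder zero would show that $\mathcal V\setminus\{\mathbf v\}$ is
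a Markov basis of~$\mathbf m$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A $2\times2\times2$ table}\label{subsec:ex1}

Take $\mathbf c_1=(3/5,2/5)$, $\mathbf c_2=(1/5,4/5)$, $K=2$ and $N=50$, as in
\citet[Section 4.1]{SZP}. Both columns first become integral when multiplied by
$5$, so \eqref{eq:dioph} reads $5x_1+5x_2=50$. There are nine margins, and
\eqref{eq:exact} reproduces their count
\[
  |\F_{A|B}|=\sum_{x=1}^{9}(3x+1)(2x+1)(11-x)(41-4x)=128676.
\]
With $\mathcal V=\{(1,-1)\}$, Corollary~\ref{cor:markov} gives the five moves
that they found by computer.

If instead $N=5$, the equation has the nonnegative solution $(1,0)$, yet
$\F_{A|B}$ is empty. The distinction in Remark~\ref{rem:sign} is therefore
needed.

\subsection{A $2\times3\times2$ table with an extra move}\label{subsec:ex2}

Conjectures 3.3 and 3.4 of \citet{SZP} predict that, when $C$ is nonempty,
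$\mathbf m$ has a Markov basis with $J-1$ elements and a minimal Markov basis
of $M$ has $IJ(K-1)+J-1$ elements. Take $K=2$ and the columns $(1/3,2/3)$,
$(1/4,3/4)$ and $(1/5,4/5)$. Then $\mathbf m=(3,4,5)$, the classical example of
a monomial curve that is not a complete intersection; see \citet{Herzog}. Its
fibers over $8$, $9$ and $10$ are
\[
  \{(1,0,1),(0,2,0)\},\qquad \{(3,0,0),(0,1,1)\},\qquad \{(2,1,0),(0,0,2)\}.
\]
Each forces a different move, so every Markov basis of $\mathbf m$ has at least
three elements, where two were predicted. By Corollary~\ref{cor:markov}, $M$
has a minimal Markov basis with at least nine elements, where eight were
predicted. Thus both conjectures fail as stated.

\section{Conclusions}\label{sec:concl}

The decomposition of a conditional fiber into marginal fibers follows from
dividing each total $s_{+j+}$ by the least positive total that its column of
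frequencies allows. Counting remainders gives the approximate size of the fiber
without a lattice basis. Keeping the remainder of each column describes the
other fibers of the design matrix, and reduces the construction of a minimal
Markov basis to the single row $\mathbf m$. As in the original theorem, the
frequencies must be exact; our arguments do not apply to rounded ones.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
For a rational number or vector $c$, let $d=d(c)$ be the least positive integer
such that $dc$ is integral. For every integer $t$,
\begin{equation}\label{eq:key}
  tc \text{ is integral}\iff d(c)\mid t.
\end{equation}
Indeed, write $t=qd+r$ with $0\le r<d$. Then $tc$ is integral exactly when $rc$
is, and by the minimality of $d$ this means $r=0$.

For $c=c_{ij}$, \eqref{eq:key} gives $h_{ij}=qd$ for a positive integer $q$.
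This $q$ also divides $g_{ij}=q\,(dc_{ij})$, so $q=1$ and $d(c_{ij})=h_{ij}$.
Hence $t\mathbf c_j$ is integral exactly when $t$ is a common multiple of
$h_{1j},\dots,h_{Ij}$, and the least positive such $t$ is $d(\mathbf c_j)=m_j$.

By \eqref{eq:consistent}, a table is consistent exactly when its $[AB]$ margin
has columns $t_1\mathbf c_1,\dots,t_J\mathbf c_J$ for nonnegative integers
$t_j$ with sum $N$. Such an array is the margin of a table exactly when it is
integral, since it can then be placed in the layer $k=1$. By \eqref{eq:key},
this means that $t_j=m_jx_j$ with integers $x_j\ge0$, and $\sum_jt_j=N$ becomes
\eqref{eq:dioph}. The column sums $s_{+j+}=m_jx_j$ determine $\mathbf x$, so
the correspondence is a bijection.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}\label{app:count}

\begin{proof}
Dropping $x_J$ identifies $S$ with the integer points in the interior of
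$\Delta_N$ that satisfy
\[
  m_1x_1+\dots+m_{J-1}x_{J-1}\equiv N\pmod{m_J}.
\]
The left side defines a homomorphism $(\Z/m_J\Z)^{J-1}\to\Z/m_J\Z$. Its image
consists of the $m_J/\gamma$ multiples of $\gamma$, and so contains $N$. Tile
$\mathbb R^{J-1}$ by the translates of the cube $[0,m_J)^{J-1}$ under
$m_J\Z^{J-1}$. The number of solutions of the congruence in each cube is then
exactly $\gamma/m_J$ times its volume.

Let $e=\deg f$. On a cube that meets $\Delta_N$, the function $f$ is $O(N^e)$
and varies by $O(N^{e-1})$. Compare the sum with $\gamma/m_J$ times the
integral, one cube at a time. Each of the $O(N^{J-1})$ cubes in the interior of
$\Delta_N$ contributes an error $O(N^{e-1})$, and each of the $O(N^{J-2})$
cubes meeting its boundary contributes $O(N^e)$. The total error is
$O(N^{e+J-2})$.

The integral of $f$ is at least that of one of its terms of degree $e$, which
by scaling is a positive constant times $N^{e+J-1}$. So the relative error is
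$O(1/N)$. For $f=1$, use the volume
$N^{J-1}/\bigl((J-1)!\,m_1\cdots m_{J-1}\bigr)$ of the simplex $\Delta_N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fibers}}\label{app:fibers}

\begin{proof}
Let $\mathbf s$ and $\mathbf s'$ be tables. For fixed $j$, the forms
$s_{ij+}-c_{ij}s_{+j+}$ agree on them for all $i$ exactly when
\[
  \mathbf p_j-\mathbf p_j'=(s_{+j+}-s'_{+j+})\,\mathbf c_j.
\]
The left side is integral, so by \eqref{eq:key} this equation implies
$\mathbf p_j-\mathbf p_j'\in\Z\mathbf a_j$. The converse follows by summing
coordinates. Next, $\mathbf p_j-\mathbf p_j'\in\Z\mathbf a_j$ holds exactly
when $\boldsymbol\rho_j=\boldsymbol\rho_j'$, because $\boldsymbol\rho_j$ is the
smallest nonnegative vector in $\mathbf p_j+\Z\mathbf a_j$. Finally, when the
remainders agree for all $j$, we have
$s_{+++}-s'_{+++}=\mathbf m\cdot(\mathbf y-\mathbf y')$.
\end{proof}

\end{document}
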